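# Min-max theorems for inverse optimization: the Helly number of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse optimization problem asks for a smallest change of the costs that makes a prescribed solution optimal. Bérczi, Mendoza-Cadena and Varga showed that one competing solution certifies the optimum when the change is measured by the weighted $\ell_\infty$-norm, and that two suffice for the weighted span. We ask how many are needed for other objectives, and call this the *Helly number* of the objective.

We determine the Helly number $h$ of every seminorm from the faces of its dual unit ball. We deduce that the span is, up to element-wise tolerances, the only balanced objective with $h=2$. We also describe the symmetric objectives with $h\le2$, and express $h$ for Lipschitz seminorms by a tropical rank. Finally, we show that $O(h^2\log(n/\varepsilon))$ calls to an optimization oracle solve any bounded instance on $n$ elements to accuracy $\varepsilon$.

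## 1 Introduction

In inverse optimization, a solution of an underlying problem is prescribed, and the costs have to be adjusted until no other solution is cheaper. Every competing solution imposes a linear constraint on the adjustment, which is called the deviation vector. On a ground set of size $n$, one should expect the optimum to depend on $n$ of these constraints at once.

Two objectives are known to behave much better. For the weighted $\ell_\infty$-norm, the min-max theorem of Bérczi, Mendoza-Cadena and Varga [5] involves a single competitor. In [6], the same authors introduced the *weighted span* $\max_s w(s)p(s)-\min_s w(s)p(s)$ to measure how fair a deviation vector $p$ is. The number two appears three times in their work: the min-max formula involves two competitors, some optimal deviation vector has two parameters, and the Newton-type algorithm works with two stored solutions.

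This raises two questions. What is the corresponding number for an arbitrary objective? Is there any other measure of fairness with a theory as simple as that of the span? We answer both for seminorms.

**Previous work.** Ahuja and Orlin [1] treated the $\ell_1$- and $\ell_\infty$-norms by linear programming duality. Frank and Murota [12] gave a min-max formula for separable discrete convex objectives over box-TDI polyhedra. The results closest to ours are those of [5, 6], which allow an arbitrary underlying problem but concern particular objectives. We know of no earlier classification of objectives by the size of their certificates.

The relation between Helly-type theorems and optimality certificates is well established, see Amenta [2] and Basu et al. [3]. Basu and Oertel [4] used Helly numbers and centerpoints to bound the number of oracle calls, and our algorithm follows this idea. For continuous problems these general bounds grow with the dimension, as do the bounds for cutting-plane methods [7].

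Eppstein and Löffler [11] showed that if the bounded faces of a polyhedron have dimension at most $d$, then each vertex is determined by $d$ facets. This is a polyhedral precursor of Theorem 7(a) and Lemma 12. The link between tropical rank and dimension that underlies Theorem 8 is due to Develin, Santos and Sturmfels [8].

**Problem formulation.** Let $S$ be a ground set of size $n$. An *instance* consists of a family $\mathcal F\subseteq2^S$, an input solution $F^*\in\mathcal F$, cost functions $c^1,\dots,c^k\in\mathbb R^S$, and possibly infinite bounds $\ell\le u$. It is *unconstrained* if $\ell\equiv-\infty$ and $u\equiv+\infty$. An *objective* is a seminorm $N$ on $\mathbb R^S$ that is not identically zero.

We seek a vector $p$ with $\ell\le p\le u$ and minimum $N(p)$ such that $F^*$ is a cheapest member of $\mathcal F$ under every $c^j-p$. With $a_F:=\chi_{F^*}-\chi_F$, the last requirement consists of the *constraints*
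$$a_F\cdot p\ \ge\ a_F\cdot c^j\qquad(F\in\mathcal F,\ 1\le j\le k).\tag{1}$$
The minimum is attained when the instance is feasible, since $N$ is a norm modulo its kernel and the image of a polyhedron in that quotient is closed. Otherwise the optimum value is $+\infty$.

The *Helly number* $h=h(N)$ is the least integer with the following property: in every unconstrained instance with a single cost function, some set of at most $h$ constraints already gives the same optimum value as all of them.

Let $\sigma$ be $+1$ on $F^*$ and $-1$ elsewhere. A vector $a$ is *conformal* if $\sigma(s)a(s)\ge0$ for all $s$. Every $a_F$ is conformal. We say that $q$ *dominates* $p$ if $q-p$ is conformal. In that case $q$ satisfies every constraint that $p$ does.

The *dual ball* of $N$ is $Y:=\{y\mid y\cdot p\le N(p)\text{ for all }p\}$. It is compact, convex and centrally symmetric, and $N(p)=\max_{y\in Y}y\cdot p$. For $y\in Y$, define
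$$L(y):=\{v\mid \operatorname{supp}v\subseteq\operatorname{supp}y,\ \ y\pm\eta v\in Y\text{ for some }\eta>0\}.$$
This is a linear space by convexity. We put
$$\rho(y):=|\operatorname{supp}y|-\dim L(y),\qquad \rho^*:=\max_{y\in Y}\rho(y).$$
If $y$ is an extreme point, then $\rho(y)=|\operatorname{supp}y|$, so $1\le\rho^*\le n$. The following observation is immediate and will be used repeatedly:
$$y\cdot p=N(p)\ \text{ and }\ v\in L(y)\quad\Longrightarrow\quad v\cdot p=0.\tag{2}$$

**Our results.** The main theorem states that $h(N)=\rho^*$ for every objective, and that this many constraints still suffice with bounds and multiple cost functions. The following table gives some values.

| Objective | Helly number |
|---|---|
| weighted $\ell_\infty$-norm | $1$ |
| weighted span | $2$ |
| sum of the $m$ largest absolute values | $m$ |
| Lipschitz seminorm of a metric $d$ | $1+\operatorname{trk}(d)$, see Section 4.1 |
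| $\ell_q$-norm with $q<\infty$; standard deviation | $n$ |

For finite bounds, some optimal deviation vector is determined by its objective value and $h-1$ of its coordinates, and a Newton-type algorithm needs to store only $h$ solutions. Thus the three occurrences of the number two in [6] have a common cause.

We then classify objectives with small Helly number. Among those that vanish exactly on uniform shifts of the weighted coordinates, the only ones with $h=2$ are the weighted span and its variants with a separate tolerance for each element. For $n\ge4$, a permutation-invariant objective has $h\le2$ exactly when it is a maximum over pairs of elements of a seminorm that charges opposite changes at least as much as equal ones.

Finally, for finite bounds, $O(h^2\log(n/\varepsilon))$ oracle calls suffice for accuracy $\varepsilon$, and $O(h^2n)$ calls suffice for an exact solution, whatever the numerical data. For fixed $h$, the first bound is logarithmic in $n$, whereas the cutting-plane bounds are linear in $n$. These two results count oracle calls only, and the computation between calls is not polynomial.

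Section 2 proves the formula for $h$, and Section 3 treats the form of optimal deviation vectors. Section 4 contains the classifications and Section 5 the algorithm. Two technical proofs are given in the appendix.

## 2 Min-max characterization

### 2.1 Eliminating constraints

The upper bound is a perturbation argument in the spirit of Dubins [9]. Its point is that conformal vectors cannot cancel, so coordinates outside the support of a dual solution impose no conditions. For later use, we allow arbitrary conformal inequalities and a linear term.

**Lemma 1.** *Let $g,a_1,\dots,a_m$ be conformal and $b\in\mathbb R^m$. Assume that $g=0$ or that the bounds are finite. Then the value of*
$$\min\{N(p)-g\cdot p\mid \ell\le p\le u,\ \ a_i\cdot p\ge b_i\ \ (1\le i\le m)\}$$
*is unchanged if only some $\rho^*$ or fewer of the inequalities $a_i\cdot p\ge b_i$ are kept.*

*Proof.* Suppose that each inequality has a solution within the bounds. Take the coordinate-wise maximum of these solutions on $F^*$ and their minimum elsewhere. This vector satisfies all the inequalities. Hence infeasibility is always caused by a single inequality, and we may assume that an optimal solution $p$ exists.

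Let $Z$ be the set of pairs $(y,\lambda)$ such that

- $y\in Y$ and $y\cdot p=N(p)$;
- $\lambda\ge0$, and $\lambda_i=0$ whenever $a_i\cdot p>b_i$;
- the vector $x:=y-g-\sum_i\lambda_ia_i$ has $x(s)>0$ only if $p(s)=\ell(s)$, and $x(s)<0$ only if $p(s)=u(s)$.

Since $N$ is finite and the feasible region is a polyhedron, the optimality of $p$ is equivalent to $Z\ne\emptyset$. This is the standard subgradient condition [14, Theorem 27.4]. The set $Z$ is closed and convex and contains no line, so it has an extreme point $(y,\lambda)$. Put $I:=\operatorname{supp}\lambda$ and $T:=\operatorname{supp}y$. The same pair shows that $p$ remains optimal when only the inequalities in $I$ are kept. It therefore suffices to prove $|I|\le\rho(y)$.

Suppose that $|I|>\rho(y)=\dim(\mathbb R^T/L(y))$. Then there is a nonzero $\mu$ supported on $I$ such that the restriction $v$ of $\sum_i\mu_ia_i$ to $T$ lies in $L(y)$. We claim that $(y\pm\eta v,\lambda\pm\eta\mu)\in Z$ for small $\eta>0$.

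The first condition holds by (2), and the second is clear. The vector $x$ does not change on $T$. For $s\notin T$ with $x(s)\ne0$, the sign of $x(s)$ is preserved. For $s\notin T$ with $x(s)=0$, we have $g(s)+\sum_{i\in I}\lambda_ia_i(s)=0$. Conformality then gives $a_i(s)=0$ for all $i\in I$, so $x(s)$ stays zero. This proves the claim and contradicts the choice of $(y,\lambda)$. ∎

If $g=0$ and there are no bounds, then $x=0$ above, and hence $N(p)=b\cdot\lambda$. Conversely, any $\lambda\ge0$ with $\sum_i\lambda_ia_i\in Y$ satisfies $b\cdot\lambda\le N(p)$. Thus, for a feasible system,
$$\min\{N(p)\mid a_i\cdot p\ge b_i\text{ for all }i\}=\max\Big\{b\cdot\lambda\ \Big|\ \lambda\ge0,\ \sum_i\lambda_ia_i\in Y\Big\}.\tag{3}$$

### 2.2 Constructing tight instances

The difficulty in the lower bound is that $L(y)$ is an arbitrary real subspace, while the vectors $a_F$ have entries $0,\pm1$. The next lemma overcomes this. Its proof, given in Appendix A.1, follows the pattern of Reay's decomposition of positive bases [13]. A *positive dependence* is a linear dependence in which every coefficient is positive.

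**Lemma 2.** *Let $T\ne\emptyset$ be finite. Suppose that the vectors $v_s$ $(s\in T)$ span a $d$-dimensional space $V$ and have a positive dependence. Then there are $d+1$ pairwise disjoint nonempty sets $A_i\subseteq T$ whose sums $v(A_i):=\sum_{s\in A_i}v_s$ span $V$ and have a positive dependence.*

**Lemma 3.** *Let $m=\rho^*$. There are sets $F^*,F_1,\dots,F_m$, with the differences $F_i\triangle F^*$ nonempty and pairwise disjoint, and a nonempty open set $U\subseteq\mathbb R^m$ with the following property. For every $b\in U$, the value of*
$$\min\{N(p)\mid a_{F_i}\cdot p\ge b_i\ \ (1\le i\le m)\}$$
*decreases when any inequality is deleted.*

*Proof.* Choose $y\in Y$ with $\rho(y)=m$. Put $T:=\operatorname{supp}y$, $L:=L(y)$ and $F^*:=\{s\mid y(s)>0\}$, so that $y$ is conformal.

*Structure of the face.* First we show that
$$z\in Y\cap(y+L)\quad\Longrightarrow\quad L(z)\subseteq L.\tag{4}$$
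Indeed, $\operatorname{supp}z\subseteq T$, and $y$ is a proper convex combination of $z$ and $y-\eta(z-y)\in Y$. Hence a two-sided perturbation of $z$ within $Y$ gives one of $y$.

Next, every conformal $z\in y+L$ belongs to $Y$. Otherwise, let $z'$ be the last point of $Y$ on the segment from $y$ to $z$. Since $z'\ne z$ and both endpoints are conformal, the support of $z'$ is $T$. By (4) we have $L(z')\subseteq L$, while $z-y\in L\setminus L(z')$. Thus $\rho(z')>m$, a contradiction.

As $Y$ is bounded, it follows that
$$L\text{ contains no nonzero conformal vector.}\tag{5}$$

*Choosing the solutions.* By (5), $y\notin L$, so $V:=\mathbb R^T/(L+\mathbb Ry)$ has dimension $m-1$. For $s\in T$, let $v_s$ be the image of $\sigma(s)\chi_{\{s\}}$ in $V$. These vectors span $V$, and $\sum_s|y(s)|v_s=0$.

Lemma 2 gives sets $A_1,\dots,A_m$ and a positive dependence $\sum_i\lambda_iv(A_i)=0$. As the $m$ sums span a space of dimension $m-1$, this is their only dependence up to scaling. Put $F_i:=F^*\triangle A_i$ and $a_i:=a_{F_i}$. Then $a_i$ equals $\sigma$ on $A_i$ and zero elsewhere.

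The vector $z:=\sum_i\lambda_ia_i$ is nonzero and conformal, and $z-\alpha y\in L$ for some $\alpha$. By (5), $\alpha>0$, so we may scale $\lambda$ to make $\alpha=1$. The first part of the proof then gives $z\in Y$ and $L(z)\subseteq L$.

*Choosing the right-hand sides.* The set $\Lambda:=\{\mu\ge0\mid\sum_i\mu_ia_i\in Y\}$ is compact and convex. We claim that $\lambda$ is an extreme point of it. If $\lambda\pm\mu\in\Lambda$, then $\sum_i\mu_ia_i\in L(z)\subseteq L$. Hence $\mu$ is a dependence of the sums $v(A_i)$, so $\mu=\beta\lambda$ for some $\beta$. Then $\beta z\in L$, and (5) gives $\beta=0$.

Let $\Lambda_0$ be the compact set of points of $\Lambda$ that have a zero coordinate. Since $\lambda$ is positive and extreme, it lies outside $\operatorname{conv}\Lambda_0$. Therefore
$$U:=\Big\{b\ \Big|\ b\cdot\lambda>\max_{\mu\in\Lambda_0}b\cdot\mu\Big\}$$
is nonempty and open. By (3), it has the required property. ∎

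### 2.3 The Helly number

**Theorem 4.** *Every objective satisfies*
$$h(N)=\max_{y\in Y}\big(|\operatorname{supp}y|-\dim L(y)\big).$$
*In every instance, including those with bounds and multiple cost functions, at most $h=h(N)$ constraints determine the optimum value. In the unconstrained case this value equals*
$$\max\Big\{\sum_{i=1}^h\lambda_i\big(c^{j_i}(F^*)-c^{j_i}(F_i)\big)\ \Big|\ F_i\in\mathcal F,\ 1\le j_i\le k,\ \lambda\ge0,\ \sum_{i=1}^h\lambda_ia_{F_i}\in Y\Big\}.$$

*Proof.* Lemma 1 shows that $\rho^*$ constraints suffice in every instance. The vectors $a_{F_i}$ of Lemma 3 have disjoint nonempty supports, so every $b\in U$ has the form $b_i=a_{F_i}\cdot c$ for a single cost function $c$. Hence $h\ge\rho^*$. The formula follows from (3). ∎

For the weighted span, $Y$ is given by $\sum_sy(s)/w(s)=0$ and $\sum_s|y(s)|/w(s)\le2$. At most two equations are needed to define $L(y)$ within the support of $y$, so $h\le2$. Measure the size of a set by $1/w$. The equation defining $Y$ forces the competitors in the formula either to have the size of $F^*$, or to be one smaller and one larger set. These are the two cases of the min-max theorem in [6, Section 4].

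**Corollary 5.** *(a) Every extreme point of $Y$ has at most $h$ nonzero coordinates.*

*(b) For positive weights $w$, the objective $p\mapsto N\big((w(s)p(s))_{s\in S}\big)$ has the same Helly number as $N$.*

*(c) We have $h=1$ if and only if $N(p)=\max_sw(s)|p(s)|$ for some $w\ge0$.*

*Proof.* Part (a) holds because $L(y)=\{0\}$ at an extreme point. For (b), scaling the coordinates preserves $\rho$. If $h=1$, then the extreme points of $Y$ lie on the coordinate axes, which gives the form in (c). Conversely, for such an objective, $Y$ consists of the vectors supported on $\operatorname{supp}w$ with $\sum_s|y(s)|/w(s)\le1$, so $\rho\le1$. ∎

The dual balls of the standard deviation and of the $\ell_q$-norms with $q<\infty$ have extreme points of full support, so $h=n$ for these objectives.

For the sum of the $m$ largest absolute values, $Y=\{y\mid\|y\|_\infty\le1,\ \|y\|_1\le m\}$. If $y$ has $j<m$ coordinates of absolute value one, then $\rho(y)\le j+1$. If it has $m$ of them, then $\rho(y)=m$. Hence $h=m$.

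## 3 Optimal deviation vectors

The arguments of [5, 6] start from optimal deviation vectors of a special form. We first show that any such form bounds the Helly number. An *$m$-parameter family* is a countable union of Lipschitz images of subsets of $\mathbb R^m$.

**Lemma 6.** *Suppose that for each $F^*\subseteq S$, some $m$-parameter family contains an optimal deviation vector of every unconstrained single-cost instance with input solution $F^*$. Then $h\le m$.*

*Proof.* Consider the instances of Lemma 3. All $h$ inequalities are tight at every optimal solution, since deleting a slack inequality does not change the value of a convex program. Hence the image of the family under $p\mapsto(a_{F_i}\cdot p)_{i=1}^h$ contains the open set $U\subseteq\mathbb R^h$. For $m<h$, this image would have measure zero. ∎

For the rest of the section, assume that the bounds are finite, and put
$$K_\delta:=\{q\mid\ell\le q\le u,\ N(q)\le\delta\}.$$
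Lemma 1 has the following consequence.

> **(H)** If a finite system of inequalities $a\cdot q\ge b$ with conformal vectors $a$ has no solution in $K_\delta$, then some $h$ or fewer of them have none.

Let $o(s):=u(s)+1$ for $s\in F^*$ and $o(s):=\ell(s)-1$ otherwise. For a set $\mathcal G$ of constraints of a feasible instance, let $p(\mathcal G)$ be the optimal deviation vector for $\mathcal G$ that is nearest to $o$ in the Euclidean norm.

**Theorem 7.** *Let $p=p(\mathcal G)$ and $\delta=N(p)$.*

*(a) There is a set $T\subseteq S$ with $|T|\le h-1$ such that $p$ is the point nearest to $o$ in*
$$\{q\in K_\delta\mid\sigma(s)q(s)\ge\sigma(s)p(s)\text{ for }s\in T\}.$$

*(b) There is a set $\mathcal G'\subseteq\mathcal G$ with $|\mathcal G'|\le h$ and $p(\mathcal G')=p$.*

*Proof.* (a) The vector $g:=o-p$ is conformal. Every $q\in K_\delta$ that dominates $p$ is optimal, so $g\cdot(q-p)\le0$ by the choice of $p$. Thus, for $\eta>0$, the system
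$$\sigma(s)q(s)\ge\sigma(s)p(s)\quad(s\in S),\qquad g\cdot q\ge g\cdot p+\eta$$
has no solution in $K_\delta$. By (H), some $h$ or fewer of these inequalities have none. They include the last one, since $p$ satisfies all the others. Let $T$ index the rest. One set $T$ occurs for arbitrarily small $\eta$. For this $T$, we have $g\cdot(q-p)\le0$ on the set in the statement, which proves (a).

(b) For $\tau>0$ and $\mathcal G'\subseteq\mathcal G$, let $p_\tau(\mathcal G')$ minimize $N(q)+\frac\tau2\|q-o\|^2$ subject to $\mathcal G'$ and the bounds. By the first-order condition, a point $x$ is this minimizer exactly when it minimizes $N(q)-\tau(o-x)\cdot q$ over the same region. Lemma 1 with $g=\tau(o-p_\tau(\mathcal G))$ therefore gives a set $\mathcal G'$ of size at most $h$ with $p_\tau(\mathcal G')=p_\tau(\mathcal G)$. One set $\mathcal G'$ occurs for arbitrarily small $\tau$.

Comparison with $p(\mathcal G')$ shows that $p_\tau(\mathcal G')$ is at least as close to $o$, and that its $N$-value tends to the optimum as $\tau\to0$. Hence $p_\tau(\mathcal G')\to p(\mathcal G')$. The same holds for $\mathcal G$, and (b) follows. ∎

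Part (a) describes an optimal deviation vector by a set $T$ and at most $h$ real numbers.

Part (b) gives a Newton-type algorithm for any objective. Start with $\mathcal G=\emptyset$. While $p(\mathcal G)$ violates a constraint, add that constraint and use (b) to reduce the set to size at most $h$. The pair $(N(p),\|p-o\|)$ increases lexicographically, so the algorithm terminates with an optimal vector. Storing $h-1$ constraints in this scheme cannot suffice, by Lemma 3 with sufficiently wide bounds.

## 4 Objectives with small Helly number

### 4.1 Lipschitz seminorms

Let $n\ge2$ and let $d$ be a metric on $S$. The objective
$$N_d(p):=\max_{s\ne t}\frac{|p(s)-p(t)|}{d(s,t)}$$
asks that similar elements be treated similarly, as in the notion of fairness of Dwork et al. [10]. It is the span when all distances are one.

Let $\operatorname{trk}(d)$ be the largest $m$ for which there are $2m$ distinct elements $s_1,t_1,\dots,s_m,t_m$ with
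$$\sum_id(s_i,t_i)<\sum_id(s_i,t_{\pi(i)})\quad\text{for every permutation }\pi\ne\mathrm{id}.\tag{6}$$
In the terminology of [8], this is the largest tropical rank of a block $A\times(S\setminus A)$ of the distance matrix.

**Theorem 8.** *For every metric $d$, we have $h(N_d)=\operatorname{trk}(d)+1$.*

*Proof.* *Upper bound.* Consider an unconstrained instance with optimum value $\delta$. If $F^*\in\{\emptyset,S\}$ or $\delta=0$, then a constant vector is optimal. Otherwise, let $p$ be optimal, and define
$$p'(x):=\min_{t\notin F^*}\big(p(t)+\delta d(x,t)\big),\qquad q(x):=\max_{s\in F^*}\big(p'(s)-\delta d(s,x)\big).$$
Both vectors are $\delta$-Lipschitz. The first operation only raises coordinates in $F^*$, and the second only lowers coordinates outside it. Hence $q$ dominates $p$ and is optimal.

Join $s\in F^*$ to $t\notin F^*$ if $q(s)-q(t)=\delta d(s,t)$. Every $t\notin F^*$ has a neighbour by the definition of $q$. Every $s\in F^*$ attains this equality with some $t$ for $p'$, and the Lipschitz condition prevents that coordinate $t$ from being lowered. So the graph has no isolated vertex.

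Choose an edge $s_it_i$ in each of its $m$ components. For $\pi\ne\mathrm{id}$,
$$\delta\sum_id(s_i,t_i)=\sum_i\big(q(s_i)-q(t_{\pi(i)})\big)<\delta\sum_id(s_i,t_{\pi(i)}),$$
so $m\le\operatorname{trk}(d)$. Given the graph, $q$ is a linear function of $\delta,q(t_1),\dots,q(t_m)$. There are finitely many graphs, and Lemma 6 gives $h\le\operatorname{trk}(d)+1$.

*Lower bound.* Suppose that (6) holds. Then every directed cycle on $\{1,\dots,m\}$ has positive length when the arc $ij$ has length $d(s_i,t_j)-d(s_i,t_i)$. Hence the inequalities
$$x_i-x_j<d(s_i,t_j)-d(s_i,t_i)\qquad(i\ne j)$$
define a nonempty open subset of $\mathbb R^m$. For $x$ in this set, put $p(s):=\min_j(x_j+d(s,t_j))$ for $s\in S$. Then $N_d(p)\le1$ and $p(s_i)=x_i+d(s_i,t_i)$, which forces $p(t_i)=x_i$.

The vector
$$y:=\frac{\sum_i(\chi_{\{s_i\}}-\chi_{\{t_i\}})}{\sum_id(s_i,t_i)}$$
belongs to $Y$ and satisfies $y\cdot p=1$. The restrictions of the vectors $p$ to $\operatorname{supp}y$ fill an open part of an $m$-dimensional affine space that misses the origin. They therefore span $m+1$ dimensions, and (2) gives $\rho(y)\ge m+1$. ∎

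### 4.2 Balanced objectives

Fix positive weights $w$. Call an objective *balanced* if it vanishes exactly on the vectors whose weighted coordinates $w(s)p(s)$ are all equal. This is the feature that distinguishes the span from the $\ell_\infty$-norm in [6].

**Theorem 9.** *Let $n\ge3$. Every balanced objective has $h\ge2$. Equality holds if and only if*
$$N(p)=\max_{s\ne t}\frac{|w(s)p(s)-w(t)p(t)|}{r(s)+r(t)}$$
*for some $r\ge0$ with at most one zero coordinate.*

*Proof.* The objectives in Corollary 5(c) are not balanced, so $h\ge2$. By Corollary 5(b), we may assume that $w\equiv1$.

Suppose that $h=2$. Every vector in $Y$ has coordinate sum zero, so every extreme point has the form $\alpha(\chi_{\{s\}}-\chi_{\{t\}})$ with $\alpha>0$. Since $N$ is a norm modulo constants,
$$d(s,t):=\max\{p(s)-p(t)\mid N(p)\le1\}$$
is a finite metric, and $N_d\le N$. An extreme point as above satisfies $\alpha d(s,t)\le1$, so also $N\le N_d$.

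By Theorem 8, $\operatorname{trk}(d)=1$. Hence any four distinct elements satisfy
$$d(s,t)+d(s',t')=d(s,t')+d(s',t).$$
It follows that $r(s):=\frac12\big(d(s,t)+d(s,t')-d(t,t')\big)\ge0$ does not depend on the choice of distinct $t,t'\ne s$, and that $d(s,t)=r(s)+r(t)$.

Conversely, $d(s,t):=r(s)+r(t)$ for $s\ne t$ is a metric for which all the sums in (6) are equal. Theorem 8 then gives $h=2$. ∎

For these objectives, $N(p)\le\delta$ means that there is a common shift $\Delta$ with $|w(s)p(s)-\Delta|\le\delta r(s)$ for all $s$. Thus $r(s)$ is a tolerance granted to the element $s$. If all weighted coordinates are to be treated alike, then $r$ is constant, and *the weighted span is the only balanced objective with Helly number two, up to a scalar factor.*

### 4.3 Symmetric objectives

An objective is *symmetric* if it is invariant under permutations of the coordinates. Weights may be added afterwards by Corollary 5(b).

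**Theorem 10.** *Let $N$ be symmetric. Let $\kappa$ be the least integer such that $N(p)$ is determined by the $\kappa$ largest and the $\kappa$ smallest coordinates of $p$, counted with multiplicity. Then $\kappa\le h\le2\kappa$.*

*Proof.* An extreme point $y$ of $Y$ has at most $h$ nonzero coordinates. By the rearrangement inequality, the maximum of $y\cdot p$ over all permutations of $y$ depends only on the $h$ largest and $h$ smallest coordinates of $p$. Hence $\kappa\le h$.

For the other inequality, we may assume that $n>2\kappa$. Take an optimal vector of an unconstrained instance, and keep its $\kappa$ largest and $\kappa$ smallest coordinates. Raise the other coordinates in $F^*$ to the $\kappa$th largest value, and lower the other coordinates outside $F^*$ to the $\kappa$th smallest. The result is optimal and lies in one of finitely many subspaces of dimension $2\kappa$. Now apply Lemma 6. ∎

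The $\ell_\infty$-norm attains the lower bound and the span attains the upper one. For $h\le2$ there is an exact description.

**Theorem 11.** *Let $n\ge4$. A symmetric objective has $h\le2$ if and only if*
$$N(p)=\max_{s\ne t}\nu\big(p(s),p(t)\big)$$
*for a symmetric seminorm $\nu$ on $\mathbb R^2$ with $\nu(1,1)\le\nu(1,-1)$.*

*Proof.* *Sufficiency.* For $a,\delta\ge0$, let $I(a,\delta):=\{b\mid |b|\le a,\ \nu(a,b)\le\delta\}$. We claim that $\nu(b,b')\le\delta$ for all $b,b'$ in this interval.

Averaging $(a,b)$ with $(b,a)$ and with $(-b,-a)$ gives
$$\tfrac{a+b}2\,\nu(1,1)\le\delta\qquad\text{and}\qquad\tfrac{a-b}2\,\nu(1,-1)\le\delta.$$
The assumption on $\nu$ yields $\nu(b,b)\le\frac{a+|b|}2\nu(1,1)\le\delta$. If $b\le b'$, then $(b',b)$ lies between $(b,b)$ and $(a,b)$, and the claim follows.

Now let $p$ be optimal for an unconstrained instance, and put $\delta:=N(p)$. Choose $s$ with $|p(s)|$ maximum. Assume that $a:=p(s)\ge0$, the other case being symmetric. All other coordinates lie in $I(a,\delta)$. Move those in $F^*$ to the upper endpoint and the rest to the lower endpoint. By the claim, the resulting vector is optimal.

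The two endpoints are respectively concave and convex, and both are positively homogeneous, as functions on the planar cone where $I(a,\delta)\ne\emptyset$. They are thus locally Lipschitz in its interior and linear on its boundary rays. The vectors obtained form a $2$-parameter family, and Lemma 6 applies.

*Necessity.* Let $Y_{st}$ consist of the vectors of $Y$ supported on $\{s,t\}$. By Corollary 5(a), $Y$ is the convex hull of these sets. They are copies of one planar set $Z$. Its support function $\nu$ is a symmetric seminorm that represents $N$ as stated.

Suppose that $\nu(1,1)>\nu(1,-1)$, and scale so that $\nu(1,1)=1$. The line $z_1+z_2=1$ meets $Z$ in the segment from $(\theta,1-\theta)$ to $(1-\theta,\theta)$, for some $\theta\ge\frac12$. Since $2\theta-1\le\nu(1,-1)<1$, we have $\theta<1$.

Name four elements $1,2,3,4$. Let $p$ be $-1$ on $\{3,4\}$ and $+1$ elsewhere, and let
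$$y:=\tfrac12(\theta,\ 1-\theta,\ -\theta,\ \theta-1,\ 0,\dots,0)\in Y.$$
Then $y\cdot p=N(p)=1$. Any $y'\in Y$ with $y'\cdot p=1$ is a convex combination of vectors from sets $Y_{st}$ that also have product $1$ with $p$. For each of these, $p(s)=p(t)$, and the two coordinates are $p(s)\cdot(z,1-z)$ with $1-\theta\le z\le\theta$. Consequently
$$y'(1)\le\theta\sum_{s\ne3,4}y'(s)\qquad\text{and}\qquad y'(3)\ge\theta\big(y'(3)+y'(4)\big).$$
Both inequalities are tight at $y$. Together with (2), this shows that every $v\in L(y)$ satisfies
$$v(1)+v(2)=v(3)+v(4),\qquad v(1)=\theta\big(v(1)+v(2)\big),\qquad v(3)=\theta\big(v(3)+v(4)\big).$$
These equations are independent, so $\rho(y)\ge3$, a contradiction. ∎

The condition $\nu(1,1)\le\nu(1,-1)$ expresses the preference that motivated the span in [6]: moving two costs in opposite directions is at least as bad as moving them together. Theorem 11 shows that a two-competitor min-max theorem forces this preference. It also supplies further objectives with such a theorem, for example all positive combinations of the span and the $\ell_\infty$-norm.

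## 5 Algorithm

Consider an instance with finite bounds and a single cost function $c$. The family $\mathcal F$ is accessible only through an oracle $\mathcal O$ that returns a cheapest member for any cost function. All other data are known. One call, at the corner of the box that dominates all its points, decides feasibility, so we assume that the instance is feasible. The algorithm has two steps.

**Step 1. Listing candidates.** Without calling $\mathcal O$, we build a list that contains a nearly optimal vector, whatever $\mathcal F$ is.

**Step 2. Eliminating candidates.** We choose each query so that either answer removes a $1/(2h)$ fraction of the list.

### 5.1 Listing candidates

For $0\le\varepsilon\le\frac12$, define $e_\varepsilon(s):=\varepsilon\sigma(s)(u(s)-\ell(s))$. A grid would give about $\varepsilon^{-n}$ candidates. The next lemma, proved in Appendix A.2, shows that far fewer are enough.

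**Lemma 12.** *For $0<\varepsilon\le\frac12$, there is a set $\mathcal C$ of $(n/\varepsilon)^{O(h)}$ vectors within the bounds, independent of $\mathcal F$, with the following property. For every $p$ within the bounds, there is an $x\in\mathcal C$ such that $N(x)\le N(p)$ and $x+e_\varepsilon$ dominates $p$.*

### 5.2 Eliminating candidates

Call a vector $x$ within the bounds *acceptable* if $x+e_\varepsilon$ satisfies (1).

> **Algorithm 1.** Input: a finite set $\mathcal C$ of vectors within the bounds, at least one of them acceptable.
>
> Set $R:=\mathcal C$. While $R\ne\emptyset$, do the following.
>
> 1. Let $\delta$ be a median of $N$ on $R$, and put $R':=\{x\in R\mid N(x)\le\delta\}$.
> 2. For each $A\subseteq S$, let $b_A$ be the $\lceil|R'|/h\rceil$th smallest of the numbers $a_A\cdot x$ with $x\in R'$.
> 3. Choose $p\in K_\delta$ with $a_A\cdot p\ge b_A$ for all $A\subseteq S$. Call $\mathcal O$ on $c-p-e_\varepsilon$, and let $F$ be the answer.
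> 4. If $F$ is not cheaper than $F^*$, record $p$ and delete from $R$ all $x$ with $N(x)\ge\delta$. Otherwise, delete all $x$ with $a_F\cdot x\le a_F\cdot p$.
>
> Return a recorded vector of minimum objective value.

**Lemma 13.** *Algorithm 1 makes at most $2h\ln|\mathcal C|+1$ calls. It returns an acceptable vector $p$ such that $N(p)\le N(x)$ for every acceptable $x\in\mathcal C$.*

*Proof.* *Existence of the query.* Each inequality in line 3 is violated by fewer than $|R'|/h$ points of $R'$. Hence any $h$ of them have a common solution in $R'\subseteq K_\delta$. By (H), the vector $p$ exists.

*Number of calls.* The first case of line 4 deletes at least half of $R$. The second deletes at least $|R'|/h\ge|R|/(2h)$ points, since $a_F\cdot p\ge b_F$. After $i$ calls, we thus have $|R|\le|\mathcal C|\exp(-i/(2h))$.

*Correctness.* Every recorded vector is acceptable. In the second case of line 4, each deleted $x$ satisfies $a_F\cdot(x+e_\varepsilon)<a_F\cdot c$, so it is not acceptable. An acceptable $x$ is therefore deleted in the first case, when a vector with $N(p)\le\delta\le N(x)$ is recorded. ∎

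**Theorem 14.** *The following hold for every objective and for feasible single-cost instances with finite bounds.*

*(a) For $0<\varepsilon\le\frac12$, $O(h^2\log(n/\varepsilon))$ calls to $\mathcal O$ suffice to find a vector $p$ within the bounds such that $N(p)$ is at most the optimum value and $F^*$ is a cheapest solution under $c-p-e_\varepsilon$.*

*(b) An optimal deviation vector can be found with $O(h^2n)$ calls.*

*(c) Every deterministic algorithm that finds an optimal deviation vector makes at least $h$ calls on some instance.*

*Proof.* For (a), Lemma 12 applied to an optimal vector gives an acceptable candidate whose value is at most the optimum. Now use Lemma 13.

For (b), take $\varepsilon=0$. List the vectors $p(\mathcal G)$ for all feasible systems $\mathcal G$ of at most $h$ inequalities $a_A\cdot p\ge a_A\cdot c$ with $A\subseteq S$. There are $2^{O(hn)}$ of them, and by Theorem 7(b) one is optimal for the instance. Use Lemma 13 again.

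For (c), take $\mathcal F=\{F^*,F_1,\dots,F_h\}$ and a cost function from Lemma 3. Choose bounds wide enough to contain an optimal vector for every subfamily. After fewer than $h$ calls, some $F_i$ has not been returned. The same answers are then valid for $\mathcal F\setminus\{F_i\}$, which has a smaller optimum value. ∎

## 6 Conclusions

We determined how many competing solutions a min-max theorem for inverse optimization needs under an arbitrary seminorm. The same number governs the form of optimal deviation vectors and the memory of Newton-type algorithms, and it singles out the span among balanced objectives.

Two questions remain open. The first is whether the bounds of Theorem 14 can be achieved in polynomial time, at least for fixed $h$. The second is to describe explicitly the objectives with $h=2$ that are neither balanced nor weighted versions of symmetric ones.

## Appendix A: Deferred proofs

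### A.1 Proof of Lemma 2

If $d=0$, any singleton works. Otherwise, we maintain a subspace $W$ of dimension $m$ and disjoint sets $A_0,\dots,A_m$ with two properties:

- $v_s\in W$ for every $s$ in one of the sets;
- the sums $v(A_i)$ span $W$ and have a positive dependence $\lambda$.

Any $m$ of the sums then span $W$. We start with $W=\{0\}$ and $A_0=\emptyset$.

Suppose that $W\ne V$. Modulo $W$, the vectors $v_s\notin W$ have a positive dependence. Choose a nonzero nonnegative dependence among them with minimal support $\{s_0,\dots,s_t\}$, and let $\beta_0,\dots,\beta_t>0$ be its coefficients. Then $t\ge1$, and these elements lie in none of the sets $A_i$.

By minimality, this dependence is unique up to scaling on its support, since a second one could be used to cancel a coefficient. Hence $v_{s_1},\dots,v_{s_t}$ are independent modulo $W$.

The vector $x:=\sum_{i=0}^t\beta_iv_{s_i}$ lies in $W$, so we can write $-x=\sum_i\alpha_iv(A_i)$. By adding a multiple of $\lambda$, we may assume that $\alpha\ge0$ and that $\alpha_j=0$ for some $j$. After adding $(\beta_0/\lambda_j)\lambda$ as well, all $\alpha_i$ are positive and $\alpha_j=\beta_0$. Therefore
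$$\sum_{i\ne j}\alpha_iv(A_i)+\beta_0\,v(A_j\cup\{s_0\})+\sum_{i=1}^t\beta_iv_{s_i}=0.$$

Replace $A_j$ by $A_j\cup\{s_0\}$, and add the singletons $\{s_1\},\dots,\{s_t\}$. The $m+t+1$ new sums have a positive dependence. They span $W+\operatorname{span}(v_{s_1},\dots,v_{s_t})$, which has dimension $m+t$ and contains $v_{s_0}$. Both properties are thus preserved. All sets are nonempty after the first step, and we repeat until $W=V$. ∎

### A.2 Proof of Lemma 12

Reflect, translate and scale the coordinates so that $\sigma\equiv1$ and each side of the box is $[0,1]$ or $\{0\}$. Write $f$ for the objective in the new coordinates. Conformal inequalities correspond to inequalities with nonnegative coefficients. Hence (H), and Lemma 1 with $g=0$, hold for $f$ and its sublevel sets $K_\delta$ in the box.

Put $m:=\lceil3/\varepsilon\rceil$, $M:=2nm$ and $o:=(2,\dots,2)$. Given $p$ in the box, we construct a point $x$ of the box with $f(x)\le f(p)$ and $x\ge p-3/m$ coordinate-wise. We then count the possible outcomes.

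*Choosing the level.* Let $\bar p$ be $p$ rounded down to multiples of $1/m$. Let $\delta\le f(p)$ be the minimum of $f$ over the points $q\ge\bar p$ of the box. By Lemma 1, at most $h$ of the inequalities $q(s)\ge\bar p(s)$ determine $\delta$. Hence $\delta$ takes at most $(n(m+1))^h$ values as $p$ varies. Put $K:=K_\delta$.

*Passing to a projection.* Let $x'$ minimize
$$\tfrac12\|q-o\|^2+M\sum_s\max\{0,\ \bar p(s)-q(s)\}$$
over $q\in K$. The first term lies in $[0,2n]$, and the second vanishes at some point of $K$. Therefore $x'\ge\bar p-1/m$. Put $g:=o-x'>0$. By optimality, there is a $z\in[0,M]^S$ with
$$(g+z)\cdot(q-x')\le0\qquad\text{for all }q\in K.\tag{7}$$

*Making $z$ sparse.* By (7), for $\eta>0$ the system
$$q(s)\ge x'(s)-\eta\quad(s\in S),\qquad g\cdot(q-x')\ge\eta(nM+1)$$
has no solution in $K$. Since $x'$ satisfies all but the last inequality, (H) shows that the last one and those indexed by some set $T$ with $|T|\le h-1$ already have none.

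As $K$ is compact and convex, strict separation gives multipliers $\lambda\ge0$ and $z'\ge0$, with $z'$ supported on $T$, such that
$$(\lambda g+z')\cdot(q-x')<\eta\big(\lambda(nM+1)-\|z'\|_1\big)\qquad\text{for all }q\in K.$$
Taking $q=x'$ shows that $\lambda>0$. After scaling to $\lambda=1$, it also shows that $\|z'\|_1<nM+1$.

Let $\eta\to0$ along a sequence on which $T$ is constant and $z'$ converges. The limit $z''$ is supported on $T$, has entries in $[0,nM+1]$, and satisfies (7) in place of $z$. This means that $x'$ is the Euclidean projection of $o+z''$ onto $K$.

*Rounding.* Round $z''$ down to multiples of $1/(nm)$, obtaining $\bar z$, and let $x$ be the projection of $o+\bar z$ onto $K$. Projections onto convex sets do not increase distances, so $\|x-x'\|\le1/m$. Thus $x\ge p-3/m$ and $f(x)\le\delta\le f(p)$.

The point $x$ is determined by $\delta$ and $\bar z$. The vector $\bar z$ has at most $h-1$ nonzero entries, each with $O(n^3m^2)$ possible values. Altogether there are $(n/\varepsilon)^{O(h)}$ possible outcomes, and we let $\mathcal C$ consist of them. ∎
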